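# RANDOM MAX-CUT UNDER $k$-WISE INDEPENDENCE: FROM THE SEMIDEFINITE BOUND TO THE PARISI VALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest expected optimal value of a random max-cut problem on $n$ vertices whose edge weights are $k$-wise independent with a common marginal distribution. The marginal is fixed, with mean $\mu\ge0$, variance $\sigma^2>0$ and a finite moment of some order above two. For $\log n\ll k\ll n$, we show that the tight bound is $\mu n^2/4+(1+o(1))\sigma n^{3/2}/2$, the value given by the semidefinite relaxation. For $k\gg n$, it drops to $\mu n^2/4+(P_*+o(1))\sigma n^{3/2}/2$, the value under full independence, where $P_*\approx0.763$ is the Parisi constant. The first result is proved by planting a cut with complex weights and a nilpotent matrix. The second follows from a general theorem for bounded coefficients: independence of order proportional to the logarithm of the number of feasible solutions nearly determines the expected optimal value.

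**Key words.** binary quadratic program, Fréchet bounds, $k$-wise independence, semidefinite program, Sherrington–Kirkpatrick model

**AMS subject classifications.** 90C09, 90C22, 60C05

## 1. Introduction.

Consider the binary quadratic program (BQP)

$$\max\{x^TQx \mid x\in\mathcal X\subseteq\{0,1\}^n\}.\tag{1}$$

Its basic example is max-cut on the complete graph with edge weights $Q_{ij}$. In sign variables, this problem and its semidefinite programming (SDP) relaxation are

$$\beta(Q)=\max_{x\in\{\pm1\}^n}\frac12\sum_{i<j}Q_{ij}(1-x_ix_j),\qquad \bar\beta(Q)=\max_{X\succeq0,\,X_{ii}=1}\frac12\sum_{i<j}Q_{ij}(1-X_{ij}).$$

Natarajan, Shi and Toh [16] characterized the largest expected optimal value of a random BQP when only the marginal distributions of its coefficients are known. That bound can be far above the value for independent coefficients, and they proposed tightening it with more distributional information. We ask how much information is needed. We prescribe that every $k$ coefficients are independent, and we locate the order of $k$ at which the bound for max-cut falls to the independent value.

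### 1.1. Literature Review.

Bounds from marginals go back to Meilijson and Nadas [14] and Bertsimas, Natarajan and Teo [6]. Ramachandra and Natarajan [20] obtained tight probability bounds under pairwise independence. Alon and Nussboim [1] studied $k$-wise independent random graphs. Their spectral estimate implies that for $k\ge\log n$ and constant density $p$, the maximum cut is $pn^2/4+O(n^{3/2})$ with high probability. It does not determine the second term.

Under full independence, that term is the ground state energy of the Sherrington–Kirkpatrick (SK) model. For independent standard Gaussians $G_{ij}$, the limit

$$P_*=\lim_{n\to\infty}n^{-3/2}E\max_{x\in\{\pm1\}^n}\sum_{i<j}G_{ij}x_ix_j\approx0.763\tag{2}$$

exists and is given by the Parisi formula (Talagrand [21]). Carmona and Hu [8] proved that it is universal over independent couplings. The SDP relaxation gives $1$ in place of $P_*$ (Montanari and Sen [15]), as do sum-of-squares relaxations of degree $n^\delta$ (Ghosh et al. [11]).

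The closest work to our lower bound is the quiet planting of Bandeira, Kunisky and Wein [4], extended by Bandeira et al. [3]. They hide a sign vector near the top eigenspace and give evidence of hardness through the $L^2$ norm of a low-degree likelihood ratio. Such estimates do not produce $k$-wise independent distributions: the general correction from approximate to exact independence costs a factor $e^k$ (O'Donnell and Zhao [19]). See Hsieh et al. [13] for rigorous consequences of low-degree bounds.

On the positive side, bounded independence fools DNF formulas (Bazzi [5]) and functions of a few halfspaces (Gopalan et al. [12]). For polytopes with $m$ facets, O'Donnell, Servedio and Tan [18] give a specific generator with seed length polynomial in $\log m$. Here $m=2^n$, and we need linear dependence on $\log m$ for every $k$-wise independent law. Section 3 is close in spirit to [5] and to Diakonikolas and Kane [9], who localize low-degree smoothings of indicators by polynomial multipliers.

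## 2. Main Problem.

Throughout, the $\binom n2$ weights $\tilde Q_{ij}$ have a common marginal that does not depend on $n$. It has mean $\mu\ge0$, variance $\sigma^2>0$ and a finite absolute moment of some order greater than two. Let $\Theta_k$ be the set of joint laws with this marginal under which any $k$ weights are independent. We study

$$\phi_k=\sup_{\theta\in\Theta_k}E_\theta\,\beta(\tilde Q).\tag{3}$$

Thus $\phi_1$ is the bound of [16], and $\phi_k$ decreases to the independent value as $k$ grows.

### 2.1. Motivation.

The difference $\phi_k-\mu\lfloor n^2/4\rfloor$ is the worst-case expected value of perfect information considered in [16]. For $k=1$ it has order $n^2$, since the larger weights can be placed on a random cut. Under independence it has order $n^{3/2}$.

The bound also limits the moment method. Suppose $p\ge\beta$ everywhere, where $p$ is a sum of integrable functions of at most $k$ weights each. Then the mean of $p$ under independence is at least $\phi_k$, however the inequality $p\ge\beta$ was proved.

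Our contributions are the following.

(a) Theorem 8 shows that for each $\varepsilon>0$ there is $c>0$ such that, for large $n$, some exactly $\lfloor cn\rfloor$-wise independent law has expected maximum cut at least $\mu n^2/4+(1-\varepsilon)\sigma n^{3/2}/2$.

(b) Theorem 2 treats arbitrary feasible sets with bounded coefficients. For every such BQP, independence of order $k\gg n$ determines the expected optimal value up to $o(n^{3/2})$.

(c) Theorem 10 combines these into the transition

$$\frac{\phi_k-\mu n^2/4}{\sigma n^{3/2}/2}\longrightarrow\begin{cases}1,&\log n\ll k\ll n,\\ P_*,&k\gg n.\end{cases}$$

Hence raising $k$ from $\log^2n$ to $n/\log n$ does not improve the bound at this scale. With $\mu=0$, the Parisi value of the SK model holds for all $k$-wise independent couplings when $k\gg n$, and fails for some when $k\le cn$.

### 2.2. Notation and standard tools.

Coefficients are indexed by $e\in[N]$. Unless another law is named, $E$, $P$ and $\|f\|_q$ refer to independent coordinates. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, and $q'=q/(q-1)$. Constants $c,C>0$ may change between lines and never depend on $n$ or $k$.

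Let $V_d$ be the space of sums of square-integrable functions of at most $d$ coordinates. Let $f^{\le d}$ be the projection of $f$ on $V_d$, and $f^{=d}=f^{\le d}-f^{\le d-1}$. The operator $T_\rho f=\sum_d\rho^df^{=d}$ averages $f$ after resampling each coordinate with probability $1-\rho$. We use three standard results.

* **Hypercontractivity** [17, Chapters 9–11]. For i.i.d. coordinates with a fixed finitely supported law, $f\in V_k$ and $q\ge2$, we have $\|f\|_q\le(Cq)^{k/2}\|f\|_2$ and $\|f\|_2\le C^k\|f\|_1$. In the $d$th Gaussian chaos, $\|f\|_{2q}\le3^{d/2}\|f\|_q$.
* **Concentration** [7]. If $f$ is a 1-Lipschitz function of standard Gaussians, or a convex 1-Lipschitz function of independent variables in $[-1,1]$, then $P(|f-Ef|\ge t)\le Ce^{-t^2/C}$.
* **Matrix Azuma inequality** [22, Theorem 7.1]. If $X_j$ are symmetric $m\times m$ martingale differences and $X_j^2\preceq M_j$ with $M_j$ deterministic, then $P(\|\sum X_j\|\ge t)\le2m\exp(-t^2/(8\|\sum M_j\|))$.

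## 3. Recovering the independent value.

In this section $Y_1,\dots,Y_N$ are centered and bounded by one, with arbitrary marginals. The law $\theta$ is $k$-wise independent with the same marginals.

Fix $\rho\in(0,1)$ and an integer $D\le k/4$. For an event $\mathcal A$, define $h_{\mathcal A}\in V_D$ by

$$E[h_{\mathcal A}g]=E_\theta\big[1_{\mathcal A}(T_\rho g)^{\le D}\big]\qquad\text{for all }g\in L^2.$$

The two laws give the same $L^2$ norm on $V_{2D}$. Hence $h_{\mathcal A}$ exists and is additive in $\mathcal A$, with $Eh_{\mathcal A}=\theta(\mathcal A)$ and $\|h_{\mathcal A}\|_2^2\le\theta(\mathcal A)$. It may take negative values, but it respects every halfspace containing $\mathcal A$.

**Lemma 1.** *For each $\eta\in(0,1)$ there are $\rho$ and $C_\eta$ with the following property. Let $L\ge1$, $C_\eta L\le D\le k/4$ and $H=\langle a,Y\rangle$ with $|a|\le1$. If $\mathcal A\subseteq\{H\le\lambda\}$, then*

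$$E\big[|h_{\mathcal A}|\,1\{H\ge\lambda+\eta\sqrt L\}\big]\le3e^{-3L}.$$

*Proof.* We have $Ee^{tH}\le e^{t^2/2}$ and $EH^{2j}\le(2j)^j$. Taking $j=\lceil3L\rceil$ shows that $\{|H|\ge8\sqrt L\}$ has probability at most $e^{-6L}$ under both laws. The Cauchy–Schwarz inequality thus settles the case $|\lambda|>8\sqrt L$. Assume $|\lambda|\le8\sqrt L$.

Let $E_e$ average over coordinate $e$, and put $\Delta_e=I-E_e$. Since $Y_e$ is centered,

$$E[Y_efg]=E[Y_e(\Delta_ef)g]+E[Y_e(E_ef)\Delta_eg].$$

Multiply by $a_e$, sum, and use $\sum_e\|\Delta_ef\|_2^2\le d\|f\|_2^2$ on $V_d$. With $g=Hf$, this gives

$$\|Hf\|_2\le2\sqrt{d+1}\,\|f\|_2\qquad(f\in V_d).\tag{4}$$

Now let $|g|\le1$ vanish outside $\{H\ge\lambda+\eta\sqrt L\}$. Put $t=4\sqrt L/\eta$ and $\chi=(1-t(H-\lambda)/D)^D$. Since $\chi\ge1$ on $\mathcal A$,

$$|E[h_{\mathcal A}g]|\le\|\chi(T_\rho g)^{\le D}\|_2\le\|\chi T_\rho g\|_2+\sum_{d>D}\rho^d\|\chi g^{=d}\|_2.\tag{5}$$

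Let $Y'$ be the resampled vector. Where $t(H-\lambda)\le D$, we have $0\le\chi\le e^{-t(H-\lambda)}$. Also $|g|\le e^{t(H-\lambda)-4L}$ everywhere. On this region, therefore,

$$|\chi T_\rho g|\le e^{-4L}E\big[e^{t\langle a,Y'-Y\rangle}\mid Y\big].$$

The squared $L^2$ norm of the right side is at most $e^{-8L}\prod_e\big(1+(1-\rho)(\cosh4ta_e-1)\big)$. As $\rho\to1$,

$$\sup_{s\ne0}s^{-2}\log\big(1+(1-\rho)(\cosh s-1)\big)\to0.$$

So we can fix $\rho=\rho(\eta)$ for which the product is at most $e^{2L}$.

Off this region, $|\chi T_\rho g|\le e^{2t(H-\lambda)-D}$, which has $L^2$ norm at most $e^{4t^2+16t\sqrt L-D}$. By (4), the sum in (5) is at most $\sum_{d>D}\rho^de^{t(2\sqrt{2d}+8\sqrt L)}$. Both quantities are at most $e^{-3L}$ when $C_\eta$ is large. ∎

**Theorem 2.** *For each $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Let $H_x(Y)=c_x+\langle a_x,Y\rangle$ for $x\in\mathcal X$, where $|a_x|\le1$ and $|\mathcal X|\le e^L$. If $L\ge C_\varepsilon$ and $k\ge C_\varepsilon L$, then*

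$$\Big|E_\theta\max_xH_x-E\max_xH_x\Big|\le\varepsilon\sqrt L.$$

*Proof.* Let $\varepsilon<1$. Put $w=\eta\sqrt L$, with $\eta\le\varepsilon$ chosen below, and define

$$\mathcal A=\{\max_xH_x\in[\lambda,\lambda+w]\},\qquad\mathcal K=\{\max_xH_x\le\lambda+2w\}.$$

Partition $\mathcal A$ into events $\mathcal A_x$ on which $x$ is optimal. For every $x$, apply Lemma 1 to $\mathcal A\subseteq\{H_x\le\lambda+w\}$ and to $\mathcal A_x\subseteq\{H_x\ge\lambda\}$. This gives

$$\theta(\mathcal A)\le\sum_xE\big[h_{\mathcal A_x}1_{\mathcal K}1\{H_x\ge\lambda-w\}\big]+6e^{-2L}.$$

Each summand is at most $\frac12\theta(\mathcal A_x)+\frac12P(\mathcal K,\,H_x\ge\lambda-w)$. Hence

$$\theta(\mathcal A)\le\sum_xP(\mathcal K,\,H_x\ge\lambda-w)+12e^{-2L}.\tag{6}$$

To control the number of nearly optimal solutions, we use the Gumbel-max trick. Put $b=\sqrt L/\varepsilon$ and $F=b^{-1}\log\sum_xe^{bH_x}$, so that $0\le F-\max_xH_x\le\varepsilon\sqrt L$. Apply (6) with $c_x$ replaced by $c_x+\zeta_x/b$, where the $\zeta_x$ are independent with distribution function $\exp(-e^{-s})$.

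Given $Y$, the new maximum has the law of $F+\zeta/b$ for one such variable $\zeta$. Conditioning on $\mathcal K$ only lowers each $\zeta_x$. So, given $Y$, the sum in (6) averages to at most

$$\exp\big(-e^{b(F-\lambda-2w)}\big)\,e^{b(F-\lambda+w)}\le e^{5bw-b|F-\lambda|}.$$

The function $F$ is convex and 1-Lipschitz. For $|\lambda-EF|\ge2\varepsilon\sqrt L$, concentration gives

$$P_\theta\big(F+\zeta/b\in[\lambda,\lambda+w]\big)\le e^{5\eta L/\varepsilon}\big(e^{-L}+Ce^{-\varepsilon^2L/C}\big)+12e^{-2L}.$$

With $\eta=\varepsilon^3/(10C)$, this tends to zero as $L\to\infty$. Put $W=F+\zeta/b-EF$. Summing over $O(1/(\varepsilon\eta))$ intervals shows that, for large $L$,

$$P_\theta\big(3\varepsilon\sqrt L\le|W|\le\sqrt L/\varepsilon\big)\le\varepsilon^2.$$

Finally, $|F(Y)-F(0)|\le\max_x|\langle a_x,Y\rangle|$, whose $L^{2\lceil L\rceil}$ norm is $O(\sqrt L)$ under both laws. Thus $E_\theta W^2\le CL$, and so $E_\theta|W|\le C\varepsilon\sqrt L$. Rescaling $\varepsilon$ completes the proof. ∎

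Taking $L=n$ and dividing the objective by $4n$ gives the next result.

**Corollary 3.** *Let the entries $\tilde Q_{ij}$, $i\le j$, in (1) be $k$-wise independent with values in $[-1,1]$. If $k/n\to\infty$, the expected optimal value is within $o(n^{3/2})$ of its value under independence, uniformly over feasible sets, marginals and joint laws.*

## 4. A lower bound on $\phi_k$ for $k\le cn$.

In this section $A_1,\dots,A_N$ are independent copies of a fixed finitely valued variable $A$ with

$$EA=0,\qquad EA^2=1,\qquad EA^3=0.\tag{7}$$

For $f\in V_k$ and $z\in\mathbb C^N$, define

$$\hat f(z)=E\Big[f\prod_e(1+A_ez_e)\Big]=\sum_{|I|\le k}E[fA^I]\,z^I.$$

Use Bessel's inequality and $\sum_{|I|\le k}|z^I|^2\le t^{-k}e^{t|z|^2}$ with $t=k/(k+|z|^2)$. This gives

$$|\hat f(z)|\le\big(3+3|z|^2/k\big)^{k/2}\|f\|_2.\tag{8}$$

For small real $z$, $\hat f(z)$ is the mean of $f$ under a product law with means $z_e$. We will use a random complex $z$, whose imaginary part creates negative correlations. We need $f\mapsto E\hat f(z)$ to be almost positive, and to be close to $f\mapsto Ef$. We repeatedly use that, for any $\eta>0$, $(Cn/k)^k\le e^{\eta n}$ when $k/n$ is small enough.

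### 4.1. Positivity of complex weights.

**Lemma 4.** *Fix $\kappa<1$ and $K\ge1$. There is $c>0$ such that the following holds for large $n$. Let $N\le n^2$ and $r\le Kn$. Let $m_e\in\mathbb R$ and $b_e\in\mathbb R^r$ satisfy*

$$m_e^2\le K/n,\qquad|b_e|^2\le K/n,\qquad\sum_eb_eb_e^T\preceq\kappa I.$$

*Put $z_e=m_e+\mathrm i\langle b_e,\xi\rangle$ with $\xi\sim N(0,I_r)$. Then every nonnegative $g\in V_k$ with $k\le cn$ satisfies $E\hat g(z)\ge-e^{-cn}\|g\|_2$.*

*Proof.* Let $\mathcal F_j$ be generated by $A_1,\dots,A_j$. For $v\in\mathbb R^r$, define

$$W_j(v)=E_\xi\Big[e^{\mathrm i\langle v,\xi\rangle}\prod_{e\le j}(1+A_ez_e)\Big],\qquad W_j=W_j(0).$$

These are real martingales with means $e^{-|v|^2/2}$, and $E\hat g(z)=E[gW_N]$. We show that $W_j$ stays positive up to a stopping time that rarely comes early.

*Step 1: the stopping time.* Let $B$ have rows $b_e$, and let $\tilde B$ have rows $\tilde b_e=\sqrt n\,b_e\otimes b_e$. Then $|\tilde b_e|^2\le K^2/n$. Schur's inequality for Hadamard products gives $\|\tilde B\|^2\le n\max_e|b_e|^2\,\|B\|^2\le K$.

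Let $\delta>0$ be a small constant. In Steps 1–3, $C$ does not depend on $\delta$. Put $\mathcal Y_t=\{y:\|By\|_\infty\le t\}$. On $\mathcal Y_{3\delta}$ define

$$\Psi_j(y)=\frac{|y|^2}2+\sum_{e\le j}\log\big(1+A_e(m_e+\langle b_e,y\rangle)\big),\qquad\gamma_e(y)=\frac{A_e}{1+A_e(m_e+\langle b_e,y\rangle)}.$$

Then $\gamma_e=A_e+O(\delta)$, $\nabla\Psi_j=y+\sum_{e\le j}\gamma_eb_e$ and $\nabla^2\Psi_j=I-\sum_{e\le j}\gamma_e^2b_eb_e^T$. Let

$$G_j=\sum_{e\le j}(A_e^2-1)b_eb_e^T,\qquad G_j'=\sum_{e\le j}A_e^3\,b_e\tilde b_e^T.$$

Call $j$ *$t$-good* if $\|G_j\|,\|G'_j\|\le\sqrt t$ and $\Psi_j$ has a critical point $y_j\in\mathcal Y_t$.

Put $a=(1-\kappa)/2$ and $\delta_1=a\delta/(2\sqrt K)$. Suppose $\|G_j\|\le\sqrt{2\delta}$. Then $aI\preceq\nabla^2\Psi_j\preceq I$ on $\mathcal Y_{3\delta}$. This set contains the ball of radius $\delta\sqrt{n/K}$ around any $y\in\mathcal Y_{2\delta}$, so strong convexity yields:

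(P) If $y\in\mathcal Y_{2\delta}$ and $|\nabla\Psi_j(y)+v|\le\delta_1\sqrt n$, then $\Psi_j+\langle v,\cdot\rangle$ has a critical point in $\mathcal Y_{3\delta}$ within distance $|\nabla\Psi_j(y)+v|/a$ of $y$.

Time $0$ is $\delta$-good. One step changes the two matrices by $O(1/n)$ and the gradient by $O(n^{-1/2})$. By (P), the successor of a $\delta$-good time is $2\delta$-good. Let $\tau$ be the first time that is not $\delta$-good, or $N$ if there is none. Every $j\le\tau$ is $2\delta$-good. Let $\mathcal B\in\mathcal F_\tau$ be the event that $\tau$ is not $\delta$-good.

*Step 2: positivity up to $\tau$.* Let $j\le\tau$, $y\in\mathcal Y_{3\delta}$ and $v=-\nabla\Psi_j(y)$. Put $u_e=\gamma_e(y)\langle b_e,\xi\rangle$ and $\Sigma=(\nabla^2\Psi_j(y))^{-1}$. Shift the Gaussian contour by $\mathrm i\xi\mapsto y+\mathrm i\xi$. For any polynomial $h$,

$$\begin{aligned}E_\xi\Big[h(z)e^{\mathrm i\langle v,\xi\rangle}\prod_{e\le j}(1+A_ez_e)\Big]&=e^{\Psi_j(y)+\langle v,y\rangle}E_\xi\Big[h(z+By)\prod_{e\le j}(1+\mathrm iu_e)e^{-\mathrm iu_e}\Big]\\&=e^{\Psi_j(y)+\langle v,y\rangle}\sqrt{\det\Sigma}\;E'\big[h(z+By)e^{-U+\mathrm i\Omega}\big].\end{aligned}$$

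Here $\xi\sim N(0,\Sigma)$ under $E'$, and

$$U=\frac12\sum_{e\le j}\big(u_e^2-\log(1+u_e^2)\big),\qquad\Omega=\sum_{e\le j}(\arctan u_e-u_e).$$

Each $u_e$ has variance $O(1/n)$. Since $0\le U\le\sum u_e^4/4$, we get $E'U\le C$. Also $\Omega+\frac13\sum u_e^3$ is bounded in modulus by $\sum|u_e|^5$, which has $L^2$ norm $O(n^{-1/2})$.

Now $\sum u_e^3=n^{-1/2}\xi^T\mathcal T(\xi\otimes\xi)$, where $\mathcal T=\sum_{e\le j}\gamma_e^3b_e\tilde b_e^T$ satisfies $\|\mathcal T\|\le\|G_j'\|+C\delta\le C\sqrt\delta$. Wick's formula bounds its second moment by

$$\frac Cn\big(\|\mathcal T\|_F^2+|\mathcal T\,\mathrm{vec}\,\Sigma|^2\big)\le\frac{Cr}n\|\mathcal T\|^2\le C\delta.$$

As $U$ is even and $\Omega$ is odd in $\xi$, the number $E'e^{-U+\mathrm i\Omega}$ is real. It lies between $e^{-E'U}-E'\Omega^2/2$ and $1$. For small $\delta$, therefore,

$$\frac1C\le\frac{W_j(v)}{e^{\Psi_j(y)+\langle v,y\rangle}\sqrt{\det\Sigma}}\le1.\tag{9}$$

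Taking $y=y_j$, we find $W_j>0$ and

$$\Big|E_\xi\Big[h(z)\prod_{e\le j}(1+A_ez_e)\Big]\Big|\le CW_j\,E'|h(z+By_j)|.\tag{10}$$

Thus $W_\tau$ is the density of a probability measure $P^*$.

*Step 3: $P^*(\mathcal B)$ is exponentially small.* Under $P^*$, on $\{j<\tau\}$, the conditional density of $A_{j+1}$ is $W_{j+1}/W_j$. By (10) with $h(z)=z_{j+1}$, this is $1+O(\delta)$. The compensators of $G_\tau$ and $G'_\tau$ therefore have norm at most $C\delta\le\sqrt\delta/2$.

Apply the matrix Azuma inequality to the stopped martingale parts, using the symmetric dilation for $G'$. The variance parameter is at most $C\|\sum(|b_e|^2+|\tilde b_e|^2)b_eb_e^T\|+C\|\sum|b_e|^2\tilde b_e\tilde b_e^T\|=O(1/n)$. So one of $\|G_\tau\|,\|G'_\tau\|$ exceeds $\sqrt\delta$ with probability at most $Cn^2e^{-\delta n/C}$.

To control $y_\tau$, fix $|v|\le\delta_1\sqrt n$. Let $y'$ be the critical point given by (P) at $y=y_\tau$. We have $\Psi_\tau(y')\ge\Psi_\tau(y_\tau)$ and $|y'-y_\tau|\le|v|/a$. The log-determinants of the Hessians at these two points differ by at most

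$$C\sum_e|b_e|^2\,|\langle b_e,y'-y_\tau\rangle|\le\frac Cn\sqrt N\,|y'-y_\tau|\le C\sqrt n.$$

So (9) gives $W_\tau(v)\ge W_\tau\exp(\langle v,y_\tau\rangle-|v|^2/a-C\sqrt n)$. Optional stopping yields

$$E^*e^{\langle v,y_\tau\rangle}\le\exp\big(|v|^2/a+C\sqrt n\big).\tag{11}$$

With $v=\pm a\delta nb_e/(2K)$, this gives

$$P^*\big(|\langle b_e,y_\tau\rangle|>\delta\big)\le2\exp\big(-a\delta^2n/(4K)+C\sqrt n\big).$$

Fix $\delta$. A union bound gives $P^*(\mathcal B)\le e^{-c_1n}$ for some $c_1>0$.

*Step 4: the contribution of $\mathcal B$.* Off $\mathcal B$ we have $\tau=N$ and $gW_N\ge0$. Apply (8) to the coordinates after $\tau$, and then use (10):

$$|E[gW_N\mid\mathcal F_\tau]|\le W_\tau\,E[g^2\mid\mathcal F_\tau]^{1/2}\big(C(n+|y_\tau|^2)/k\big)^{k/2}.\tag{12}$$

Applying (11) on a $\frac12$-net of the sphere gives $E^*e^{\delta_1\sqrt n|y_\tau|/2}\le e^{Cn}$. Hence $E^*|y_\tau|^{4k}\le(Cn)^{2k}$ for $k\le n$.

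By (9) and $\Psi_\tau(y_\tau)\le\Psi_\tau(0)$, we have $W_\tau\le a^{-r/2}\prod_{e\le\tau}(1+A_em_e)$. So $\|W_\tau\|_2\le e^{Cn}$, while $\|W_\tau\|_1=1$. With $q=n/k$, Hölder's inequality and hypercontractivity give

$$E[W_\tau g^2]\le\|W_\tau\|_2^{2/q}\,\|g\|_{2q}^2\le(Cn/k)^k\|g\|_2^2.$$

Integrate (12) over $\mathcal B$ and apply Hölder's inequality under $P^*$ with exponents $4,2,4$. We obtain

$$|E[gW_N1_{\mathcal B}]|\le e^{-c_1n/4}(Cn/k)^k\|g\|_2,$$

which proves the lemma for small $c$. ∎

### 4.2. A nilpotent planting.

Fix $\varepsilon\in(0,1/2)$. Choose a real nilpotent $M\times M$ matrix $R$ with

$$\|R\|<1,\qquad R_{11}\ge1-\varepsilon.$$

To obtain one, note that the shift matrix has quadratic form $1-1/M$ at the constant unit vector. Take $M$ large, rotate that vector to the first coordinate, and shrink the matrix slightly.

Let $s$ be symmetric, with $s^2=1-\varepsilon$ with probability $2/(2+\varepsilon^2)$ and $s^2=1+2/\varepsilon$ otherwise. Then $E|s|\ge1-\varepsilon$, and the first five moments of $s$ are Gaussian. Hiding a vector by matching Gaussian moments is a standard device (see [10]).

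Let $S$ be an $n\times M$ matrix of independent copies of $s$. Let $\Xi$ ($n\times M$) and $\Gamma$ ($M\times M$) be standard Gaussian matrices, all three independent. For the $N=\binom n2$ pairs $e=\{i,j\}$, define

$$z_{ij}=\frac{X_{ij}+X_{ji}}{\sqrt n},\qquad X=S\big(R+\Gamma/\sqrt n\big)S^T+\mathrm i\,SR\,\Xi^T.\tag{13}$$

Since $S$ has bounded entries,

$$|z|\le C\big(\sqrt n+\|\Gamma\|_F+\|\Xi\|_F\big).\tag{14}$$

In particular, $E[|z|^{2d}\mid S]\le(Cn)^d$ for $d\le n$.

**Lemma 5.** *There is $c>0$ such that, for large $n$, $k\le cn$ and any nonnegative functions $g_S\in V_k$ indexed by $S$, the vector (13) satisfies*

$$E\,\hat g_S(z)\ge-e^{-cn}\max_S\|g_S\|_2.$$

*Proof.* Put $\delta_0=1-\|R\|^2$. By Hoeffding's inequality, $\|S^TS/n-I\|\le\delta_0$ except with exponentially small probability. Fix such an $S$. Let $\Xi_\perp$ be the component of $\Xi$ orthogonal to the columns of $S$. Then

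$$X=S\Big(R+\frac{\Gamma+\mathrm iH}{\sqrt n}\Big)S^T+\mathrm iSR\,\Xi_\perp^T,\qquad H=RG(S^TS/n)^{-1/2},$$

where $G=\Xi^TS(S^TS)^{-1/2}$ is standard Gaussian and independent of $\Xi_\perp$.

The map $G\mapsto H$ is a contraction. By Wick's formula, $\Gamma+\mathrm iH$ has the same polynomial moments as a real centered Gaussian matrix $\Gamma'$ with covariance $I-\mathrm{Cov}(H)$. We make this replacement, and (14) holds with $\Gamma'$.

Except with exponentially small probability, $\|\Gamma'\|_F\le\sqrt n$. Given such $S$ and $\Gamma'$, we have $z=m+\mathrm iB\xi$ with $\xi=\mathrm{vec}\,\Xi$ and $m_e^2,|b_e|^2\le C/n$. Because $\Xi_\perp^TS=0$,

$$|B\xi|^2\le\frac1{2n}\|SR\,\Xi_\perp^T+\Xi_\perp R^TS^T\|_F^2=\frac1n\|SR\,\Xi_\perp^T\|_F^2\le(1-\delta_0^2)|\xi|^2.$$

So Lemma 4 applies. By (8), (14) and the Cauchy–Schwarz inequality, the two exceptional events contribute at most $e^{-c'n}(Cn/k)^{k/2}\max_S\|g_S\|_2$ in modulus. ∎

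The next lemma bounds the effect of $S$ not being Gaussian. Let $\omega\in\mathbb R^{2Mn}$ list the rows of $(S,\Xi)$. Put $a_\alpha=\prod_iE\,\mathrm{He}_{\alpha_i}(\omega_i)$, where $\mathrm{He}_l$ is the monic Hermite polynomial. Then $a_\alpha=0$ unless every nonzero $\alpha_i$ is at least six, and $|a_\alpha|\le C^{|\alpha|}\prod_i\alpha_i^{\alpha_i/2}$, where $|\alpha|=\sum_i\alpha_i$. For a complex symmetric matrix $J$, define

$$\Phi_j(J)=\sum_{|\alpha|=2j}a_\alpha\,[y^\alpha]\,e^{y^TJy/2},$$

where $[y^\alpha]$ extracts a coefficient. Note that $\Phi_0=1$.

**Lemma 6.** *Let $J$ be centered and a $K/\sqrt n$-Lipschitz function, in Frobenius norm, of a standard Gaussian vector. For integers $q,j\ge1$ with $qj\le n$,*

$$\|\Phi_j(J)\|_q\le(Cqj/n)^{j/6},$$

*where $C$ depends only on $K$, $M$ and the law of $s$.*

*Proof.* Bound $|\Phi_j|^q$ by the sum of absolute values over tuples $(\alpha^1,\dots,\alpha^q)$. Fix a tuple with nonzero coefficient. Let $I_l$ be the support of $\alpha^l$, so $|I_l|\le j/3$. Let $\nu_i$ be the number of supports containing $i$, and define

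$$N_l=\sqrt{n/j}\;\big\|\big(J_{ii'}(\nu_i\nu_{i'})^{-1/4}\big)_{i,i'\in I_l}\big\|.$$

Apply Cauchy's estimate to $(y^TJy/2)^j/j!$ on the torus $|y_i|=(\alpha^l_i)^{1/2}\nu_i^{-1/4}$, $i\in I_l$. This gives

$$\big|a_{\alpha^l}[y^{\alpha^l}]e^{y^TJy/2}\big|\le(CN_l)^j\prod_{i\in I_l}(\nu_ij/n)^{\alpha_i^l/4}.\tag{15}$$

Concentration and a net argument give $EN_l^2\le C$. At most $\sqrt{\nu_i\nu_{i'}}$ supports contain both $i$ and $i'$. Hence the seminorm $\bar N=(q^{-1}\sum_lN_l^2)^{1/2}$ is at most $\sqrt{n/(qj)}\,\|J\|_F$. It is therefore $K/\sqrt{qj}$-Lipschitz in the Gaussian vector, and $\|\bar N\|_{qj}\le C$. By the arithmetic–geometric mean inequality, $E\prod_lN_l^j\le C^{qj}$.

Put $x=qj/n$. Since $\nu_i\le q$ and $\sum_l\alpha_i^l/4\ge\nu_i$, (15) shows that the tuple contributes at most

$$C^{qj}x^{qj/2}\prod_i(\nu_i/q)^{\nu_i}.$$

For given $(\nu_i)$, there are at most $\prod_i(3q/\nu_i)^{\nu_i}$ choices of supports, and at most $4^{qj}$ tuples with those supports. As $\sum_i\nu_i\le qj/3$, there are at most $(C/x)^{qj/3}$ vectors $(\nu_i)$. The total is at most $C^{qj}x^{qj/6}$. ∎

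**Lemma 7.** *There is $c>0$ such that, for large $n$, $k\le cn$ and all $f\in V_k$, the vector (13) satisfies*

$$|E\hat f(z)-Ef|\le\varepsilon\|f\|_1.$$

*Proof.* We have $E\hat f(z)-Ef=\sum_{d=1}^kE[fL_d]$, where $L_d=\sum_{|I|=d}E[z^I]A^I$. Fix $d$ and put $q=2\lceil k/d\rceil$, so that $2k\le qd\le4k$. Hypercontractivity gives

$$\|f\|_{q'}\le\|f\|_1^{1-2/q}\|f\|_2^{2/q}\le C_A^d\|f\|_1,$$

where $C_A$ denotes constants depending only on $A$. It suffices to show that for every fixed $\rho>1$, if $c$ is small enough,

$$\|L_d\|_q\le9(C_A/\rho)^d.\tag{16}$$

The lemma then follows by taking $\rho$ large. Below, $C$ may depend on $\rho$.

*Step 1: passing to complex Gaussians.* Let $\Lambda(\zeta)=E_z\langle\zeta,z\rangle^d/d!$. Its multilinear part is $\sum_{|I|=d}E[z^I]\zeta^I$.

Couple independent standard complex Gaussians $\zeta_e$ to the $A_e$ as follows. The modulus of $\zeta_e$ is independent of everything else. Given $A_e$, its argument has density $(1+A_e\cos\varphi/\|A\|_\infty)/(2\pi)$. Then $E[\zeta_e\mid A_e]$ is a fixed positive multiple of $A_e$, and $E[\zeta_e^l\mid A_e]=0$ for $l\ge2$. Jensen's inequality gives $\|L_d\|_q\le C_A^d\|\Lambda(\zeta)\|_q$.

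*Step 2: a generating function.* Let $Z$ be the symmetric matrix with zero diagonal and entries $\zeta_{ij}/\sqrt n$. By (13), $\langle\zeta,z\rangle=\frac12\omega^T(Z\otimes T)\omega$, where

$$T=T_0+\frac1{\sqrt n}\begin{pmatrix}\Gamma+\Gamma^T&0\\0&0\end{pmatrix},\qquad T_0=\begin{pmatrix}R+R^T&\mathrm iR\\\mathrm iR^T&0\end{pmatrix}.$$

The matrix $T_0$ is nilpotent, because

$$\det(I-uT_0)=\det\big(I-u(R+R^T)+u^2RR^T\big)=\det(I-uR)\det(I-uR^T)=1.\tag{17}$$

Define

$$\mathcal D(u)=\exp\sum_{l\ge1}\frac{u^l}{2l}\operatorname{tr}Z^l\operatorname{tr}T^l,\qquad J(u)=\sum_{l\ge1}u^lZ^l\otimes T^l.$$

For a standard Gaussian vector $\omega'$ and small $u$,

$$E\exp\Big(\frac u2\,\omega'^T(Z\otimes T)\omega'+\langle y,\omega'\rangle-\frac{\langle y,y\rangle}2\Big)=\mathcal D(u)\,e^{y^TJ(u)y/2}.$$

Expand $(\omega^T(Z\otimes T)\omega)^d$ in Hermite polynomials and average over $\omega$. Since $J(0)=0$, we obtain

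$$\Lambda=E_\Gamma\Lambda_\Gamma,\qquad\Lambda_\Gamma:=\frac{E_{S,\Xi}\langle\zeta,z\rangle^d}{d!}=[u^d]\;\mathcal D(u)\sum_{j\le d}\Phi_j(J(u)).\tag{18}$$

*Step 3: estimates on $|u|=\rho$.* For an absolute constant $K_0$, the event $\mathcal G=\{\|Z\|\le K_0\}$ has probability at least $1-e^{-n}$. Let $\mathcal H=\{\|\Gamma\|_F\le\delta\sqrt n\}$.

By (17), for small $\delta=\delta(\rho)$ the spectrum of $T$ on $\mathcal H$ lies strictly inside the circle of radius $(2\rho K_0)^{-1}$. The resolvent is bounded and Lipschitz in $T$ on that circle. Cauchy's formula and $\operatorname{tr}T_0^l=0$ give, for $l\ge1$,

$$\|T^l\|\le C(2\rho K_0)^{-l},\qquad|\operatorname{tr}T^l|\le C(2\rho K_0)^{-l}\|\Gamma\|_F/\sqrt n.\tag{19}$$

Replace $Z$ in $\mathcal D$ and $J$ by its Frobenius projection $\bar Z$ on the convex set $\{\|Z\|\le K_0\}$. This changes nothing on $\mathcal G$, and both series now converge for $|u|<2\rho$ on $\mathcal H$. The projection is 1-Lipschitz and commutes with multiplication by phases. Hence $E\bar Z^l=0$, and $\bar Z^l$ is $ClK_0^l/\sqrt n$-Lipschitz in $\zeta$.

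Let $|u|=\rho$. By (19), Lemma 6 applies to $J(u)$ for each fixed $\Gamma\in\mathcal H$. So $\|\sum_{j\le d}\Phi_j(J(u))\|_{2q}\le2$ when $c$ is small.

Also $|\log\mathcal D(u)|\le C\|\Gamma\|_FV/\sqrt n$, where $V=\sum_l2^{-l}|\operatorname{tr}\bar Z^l|/(lK_0^l)$. Each normalized trace is centered and $O(1)$-Lipschitz, so $Ee^{V^2/C}\le2$. Integrating over $\Gamma$ first gives

$$E_\Gamma\big[1_{\mathcal H}|\mathcal D(u)|^2\big]\le2e^{CV^2/n}.$$

The square root of this quantity has $L^{2q}$ norm at most $2$ when $c$ is small.

Put $\Lambda'=E_\Gamma[1_{\mathcal H}\Lambda_\Gamma]$. In (18), apply Cauchy's formula in $u$, the Cauchy–Schwarz inequality in $\Gamma$, and the Hölder and Minkowski inequalities in $\zeta$. The result is $\|1_{\mathcal G}\Lambda'\|_q\le4\rho^{-d}$.

*Step 4: removing the two events.* The polynomial $\Lambda'$ is holomorphic and homogeneous in $\zeta$, so it lies in the $d$th chaos. For small $c$,

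$$\|1_{\mathcal G^c}\Lambda'\|_q\le e^{-n/(2q)}3^{d/2}\|\Lambda'\|_q\le\tfrac12\|\Lambda'\|_q.$$

Thus $\|\Lambda'\|_q\le8\rho^{-d}$. For fixed $z$, we have $\|\langle\zeta,z\rangle\|_{qd}\le\sqrt{qd}\,|z|$. Since $P(\mathcal H^c)$ is exponentially small, (14) gives

$$\|\Lambda-\Lambda'\|_q\le P(\mathcal H^c)^{1/2}(Cn/d)^d\le\rho^{-d}$$

for small $c$. This proves (16). ∎

### 4.3. From the planting to exact independence.

**Theorem 8.** *For each $\varepsilon>0$ there is $c>0$, depending on $\varepsilon$ and the marginal, such that for large $n$ and all $k\le cn$,*

$$\phi_k\ge\frac{\mu n^2}4+(1-\varepsilon)\frac{\sigma n^{3/2}}2.$$

*Proof.* We first couple a weight $\tilde Q_e$ to a finitely valued $A_e$ satisfying (7) and $E[\tilde Q_eA_e]\le-(1-\varepsilon)\sigma$. Approximate $(\mu-\tilde Q_e)/\sigma$ in $L^2$ by a centered simple function. Cancel its third moment by adding an independent centered two-point variable, whose variance can be arbitrarily small. Then normalize.

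Any $k$-wise independent law of $(A_e)$ lifts to a law in $\Theta_k$, by sampling the $\tilde Q_e$ independently given the $A_e$. Put

$$h_x=-\frac12\sum_{i<j}E[\tilde Q_{ij}\mid A_{ij}]\,x_ix_j.$$

A law of $(A_e)$ is $k$-wise independent with the right marginals exactly when it agrees with the product law on $V_k$. Maximizing the mean of $\max_xh_x$ over these laws is a finite linear program. By duality and Jensen's inequality, there is $p\in V_k$ with $p\ge h_x$ for all $x\in\{\pm1\}^n$ and

$$\phi_k\ge\mu n(n-1)/4+Ep.\tag{20}$$

Averaging over $x$ shows that $p\ge0$. Hence $\|p\|_1=Ep$ and $\|p-h_x\|_2\le C^kEp+Cn^2$.

Take $z$ from (13) and $x_i=\operatorname{sign}S_{i1}$. For $i\ne j$, we have $E[x_ix_j]=0$ and $E[x_ix_jz_{ij}]=2R_{11}(E|s|)^2/\sqrt n$. So

$$E\hat h_x(z)\ge(1-\varepsilon)^4\,\frac{\sigma}{\sqrt n}\binom n2.$$

Apply Lemma 7 to $p$ and Lemma 5 to $g_S=p-h_x$:

$$(1+\varepsilon)Ep\ge E\hat p(z)\ge E\hat h_x(z)-e^{-c'n}(C^kEp+Cn^2).$$

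If $k/n$ is small enough, then $e^{-c'n}C^k\le\varepsilon$. Thus

$$Ep\ge\Big(\frac{(1-\varepsilon)^4}{1+2\varepsilon}-o(1)\Big)\frac{\sigma n^{3/2}}2.$$

Substituting in (20) and rescaling $\varepsilon$ completes the proof. ∎

## 5. Asymptotic values of $\phi_k$.

The matching upper bound is the classical trace estimate, applied under limited independence as in [1].

**Lemma 9.** *Let $Y$ be symmetric with zero diagonal. Suppose its entries above the diagonal are $k$-wise independent copies of a fixed centered variable, with variance $v^2$ and a finite moment of order $2+\gamma$ for some $\gamma>0$. If $k/\log n\to\infty$, then, uniformly over joint laws,*

$$E\max_{X\succeq0,\,X_{ii}=1}|\langle Y,X\rangle|\le(2v+o(1))n^{3/2}.$$

*Proof.* Assume $v>0$. Truncate the entries at $K=\sqrt n/\log^7n$ and recenter them. As $|X_{ij}|\le1$, this costs $O(n^2K^{-1-\gamma})=o(n^{3/2})$. The new matrix $Y'$ has entries bounded by $2K$, with variance $v_n^2\to v^2$.

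Choose an even $l$ with $\log n\ll l\le\min(k,\log^2n)$. By the Füredi–Komlós count [2, Lemma 2.1.23], at most $n^t2^ll^{3(l-2t+2)}$ closed walks of length $l$ visit $t\le l/2+1$ vertices and use each of their edges at least twice. Each contributes at most $v_n^{2t-2}(2K)^{l-2t+2}$ to $E\operatorname{tr}Y'^l$, and other walks contribute zero. So

$$E\operatorname{tr}Y'^l\le n(2v_n\sqrt n)^l\sum_{j\ge0}\Big(\frac{4l^6K^2}{nv_n^2}\Big)^j\le2n(2v_n\sqrt n)^l.$$

Take $l$th roots and use $|\langle Y',X\rangle|\le n\|Y'\|$. ∎

**Theorem 10.** *Let the marginal be fixed, with mean $\mu\ge0$, variance $\sigma^2>0$ and a finite moment of some order above two. Let $n\to\infty$.*

*(a) If $k/\log n\to\infty$ and $k/n\to0$, then*

$$\phi_k=\frac{\mu n^2}4+(1+o(1))\frac{\sigma n^{3/2}}2.$$

*Moreover, some $\theta\in\Theta_k$ satisfies $E_\theta[\bar\beta-\beta]=o(n^{3/2})$.*

*(b) If $k/n\to\infty$, then, uniformly over $\theta\in\Theta_k$,*

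$$E_\theta\,\beta(\tilde Q)=\frac{\mu n^2}4+(P_*+o(1))\frac{\sigma n^{3/2}}2.$$

*Proof.* Let $Y$ be the matrix of centered weights. The SDP objective equals

$$\frac\mu4\big(n^2-\mathbf 1^TX\mathbf 1\big)+\frac14\langle Y,\mathbf 1\mathbf 1^T-X\rangle.\tag{21}$$

Since $\mathbf 1^TX\mathbf 1\ge0$ and $E_\theta Y=0$, Lemma 9 gives $E_\theta\bar\beta\le\mu n^2/4+(1+o(1))\sigma n^{3/2}/2$. Together with $\beta\le\bar\beta$ and Theorem 8, this proves both claims in (a).

For (b), write each centered weight as a bounded centered function of it, plus a remainder of variance at most $\varepsilon^2$. By Lemma 9, dropping the remainders changes $E_\theta\beta$ by at most $(\varepsilon+o(1))n^{3/2}$. By Theorem 2 with $L=n$, making the bounded parts independent changes it by $o(n^{3/2})$.

We may then replace them by Gaussians of the same variance, by the usual universality argument (see [8]). Indeed, the soft maximum over cuts with parameter $b$ is within $n/b$ of the maximum and has third derivatives $O(b^2)$. Replacing one weight at a time costs $O(n/b+n^2b^2)=O(n^{4/3})$ at $b=n^{-1/3}$.

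For Gaussian weights, consider (21) with $X=xx^T$. Dropping $-\mu(\sum_ix_i)^2/4$ gives the upper bound by (2). The maximizer of the remaining expression is uniformly distributed up to sign, so the dropped term has mean $-\mu n/4$ there. This gives the lower bound. Finally, let $\varepsilon\to0$. ∎

For example, take $k$-wise independent graphs of density $1/2$. Their largest expected maximum cut is $n^2/8+(1/4+o(1))n^{3/2}$ when $\log n\ll k\ll n$. When $k\gg n$, the coefficient $1/4$ becomes $P_*/4\approx0.191$. Theorem 8 also shows that the linear dependence of $k$ on $L$ in Theorem 2 cannot be improved.

## 6. Conclusions.

For random max-cut with a fixed marginal as in Section 2, the tight bound under $k$-wise independence changes at $k$ of order $n$. For $\log n\ll k\ll n$, the semidefinite relaxation gives the worst-case expected optimal value up to $o(n^{3/2})$. For $k\gg n$, every admissible law gives the Parisi value.

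We have not determined $\phi_k$ to this accuracy when $k/n$ tends to a positive constant, or when $k=O(\log n)$. The laws in Theorem 8 come from duality, and we do not know how to sample them efficiently. A sampler would supply test instances of the kind suggested in [16].
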